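# CAPACITY AND COVERING BOUNDS FOR APPROXIMATE VALUE ITERATION IN AVERAGE COST MARKOV DECISION PROCESSES WITH BOREL SPACES

Claude

*Autonomous unpublished manuscript*

Vega-Amaya and López-Borbón bounded the loss of *approximate value iteration* (AVI) with averagers by the total variation accuracy of the averager times the ergodicity constant of the model. We show that errors which are small *relative to the transition law* are amplified far less. Our first bound replaces the ergodicity constant, for such errors, by an integral of the number of transition laws that can be told apart in one step. It needs no ergodicity assumption and contains the earlier bound as a special case. Our second bound concerns transition laws that are log-Lipschitz in the state. There the factor is a covering number of the state space, and it does not depend on the mixing time, the bias function, the horizon or the action set. Finite examples give matching lower bounds. For systems on the $d$-dimensional torus, $d\ge3$, with Gaussian noise of size $\sigma$, a grid of mesh $\Delta$ loses $O(\Delta\sigma^{-d-1})$, whereas the earlier bound can be exponential in $\sigma^{-2}$. The exponent $d+1$ is optimal.

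Keywords: Markov decision processes, average cost criterion, approximate value iteration, averagers, relative perturbations

Classification: 90C40, 90C59, 93E20

## 1. INTRODUCTION

*Approximate value iteration* (AVI) makes dynamic programming feasible on continuous spaces by combining each application of the dynamic programming operator $T$ with an approximation operator $L$. For the average cost criterion, the target is a solution of the optimality equation $\rho^*+h^*=Th^*$. The algorithm iterates $TL$ or $LT$, stops at some stage $n$, and extracts a policy $\pi$ from the last iterate. The practical question is how far the average cost $J(\pi)$ is from $\rho^*$.

Vega-Amaya and López-Borbón [18] answered this question for Borel spaces when $L$ is an *averager* in the sense of Gordon [6]. They assume that the cost is bounded by $K$ and that the transition law has Dobrushin coefficient $\alpha<1$. Their Theorem 5.5 states that

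$$J(\pi)-\rho^*\le\|\rho_n\|_{sp}+2\Big[\delta_C+\frac{K}{1-\alpha}\,\delta_Q\Big].\tag{1}$$

Here $\|\rho_n\|_{sp}$ is the stopping error, $\delta_C$ is the accuracy of $L$ on the cost, and $\delta_Q$ is its total variation accuracy on the transition law.

The weak point of (1) is the factor $1/(1-\alpha)$. For a system with two stable regions and Gaussian noise of size $\sigma$, it is exponential in $\sigma^{-2}$, and so is the span of $h^*$. Thus (1) asks for an exponentially fine grid. This raises three problems:

**P₁** Can $1/(1-\alpha)$ be replaced by a much smaller quantity, for the same algorithm and without further assumptions?

**P₂** When can every dependence on mixing be removed?

**P₃** Are the resulting bounds of the right order?

For $\mathbf P_1$ we split the error of $L$ into a relative part of size $\eta$ and a total variation remainder. Theorem 5.1 shows that $\eta$ is multiplied only by a *capacity integral* $\Lambda$. The choice $\eta=0$ gives back (1). In the Gaussian example with $d\ge3$ we have $\Lambda=O(\sigma^{-d})$, with not even a factor $\log\frac1{1-\alpha}$. Theorem 5.3 answers $\mathbf P_2$ for transition laws that are log-Lipschitz in the state, and it holds for every horizon and every chain structure. Theorem 5.4 and Proposition 6.1 address $\mathbf P_3$.

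The proof of (1) compares the true and perturbed invariant measures one policy at a time. We instead compose the computed function with a slightly concave, or slightly convex, function of one variable. The resulting gain in Jensen's inequality absorbs the approximation error.

We now comment on earlier work. References [15], [8] and [20] treat finite or perturbed models on Borel spaces. Their rates involve an ergodicity constant, a Lipschitz constant of the bias function, or the largest one-step error made on that function. For finite models, [13] bounds the loss by the accuracy times the diameter and proves a matching lower bound. So total variation accuracy alone cannot give what we seek. The recent bounds in [9] and [19, Prop. 2] are expressed through the size of the optimal bias. For uncontrolled systems with Gaussian noise, [5] uses exponentially accurate Fourier truncations, which are not averagers.

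The closest results concern relative perturbations of finite models: [11] and [17] for Markov chains, and [16] for stochastic games. In [11] and [16] the relative error is multiplied by the number of states. On a grid of mesh $\Delta$ this product has order $\Delta^{1-d}$, which does not tend to zero. Square-root gains in the horizon or mixing time, like the crude estimate in Lemma 4.3(a), are known from [1] and [10].

Several ingredients are borrowed. Bounds through the Bellman residual go back to [12], and concave transforms of Lyapunov functions are standard in stability theory [2]. The function $m(t)$ below is the maximal code size of information theory [14], and $\Lambda$ is analogous to Dudley's entropy integral [3]. The lower bound uses a random walk with resetting, as in [4].

Sections 2 and 3 describe the model and the algorithm. Section 4 introduces the new quantities, Section 5 states the bounds, and Section 6 treats systems with small noise. The proofs are in Section 7.

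## 2. THE AVERAGE COST CRITERION

We write $Pv:=\int v\,dP$ and $\|v\|_{sp}:=\sup v-\inf v$. For a finite signed measure, $\|\lambda\|_{TV}:=\sup\{|\lambda v|:\|v\|_\infty\le1\}$. If $\lambda$ has total mass zero, then $|\lambda v|\le\frac12\|\lambda\|_{TV}\|v\|_{sp}$.

Let $(\mathbf X,\mathbf A,\{A(x)\},Q,C)$ be a Markov decision model with Borel state and action spaces, and let $\mathbb K$ be the Borel set of admissible pairs. Let $\Pi$ be the class of all policies and $\mathbb F$ the class of deterministic stationary ones. For a stationary policy $\pi$, possibly randomized, $C_\pi$ and $Q_\pi$ denote its one-step cost and transition probability. The $n$-stage and average costs are

$$J_n(\pi,x):=E_x^\pi\sum_{k=0}^{n-1}C(x_k,a_k),\qquad J(\pi,x):=\limsup_{n\to\infty}\frac1nJ_n(\pi,x).$$

The following assumption, taken from [18], is in force throughout.

**Assumption 2.1.** We have $|C|\le K$ with $K>0$, each $A(x)$ is compact, and one of the following holds:

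(W) $x\mapsto A(x)$ and $C$ are continuous, and $Q$ is weakly continuous;

(S) $C(x,\cdot)$ and $Qv(x,\cdot)$ are continuous for each $x$ and each bounded measurable $v$.

Let $\mathcal C(\mathbf X)$ denote the bounded continuous functions under (W), and the bounded measurable functions under (S). The operator

$$Tv(x):=\min_{a\in A(x)}[C(x,a)+Qv(x,a)]$$

maps $\mathcal C(\mathbf X)$ into itself, and the minimum is attained by some $f\in\mathbb F$, called *$v$-greedy* [7, Prop. D.3]. Put

$$\alpha:=\tfrac12\sup\{\|Q(\cdot|x,a)-Q(\cdot|x',a')\|_{TV}:(x,a),(x',a')\in\mathbb K\}.$$

We allow $\alpha=1$. If $\alpha<1$, the optimal average cost is a constant $\rho^*$, attained by a policy in $\mathbb F$ [7, Ch. 3].

**Remark 2.2.** Let $v$ be bounded and measurable, and let $\pi$ be stationary. By telescoping, $C_\pi+Q_\pi v\le v+\lambda$ implies $J(\pi,\cdot)\le\lambda$, and the same holds with both inequalities reversed. If $C+Qv\ge v+\lambda$ on $\mathbb K$, then every policy has average cost at least $\lambda$.

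## 3. AVERAGERS AND APPROXIMATE VALUE ITERATION

An *averager* is an operator $Lv(x)=\int v(x')L(dx'|x)$ given by a transition probability on $\mathbf X$; see [18, Lemma 4.2]. Under (W) we also require $L$ to preserve continuity. The two AVI algorithms are

$$\widehat J_n:=(TL)^n0,\qquad\widetilde J_n:=(LT)^n0,$$

with residuals $\widehat\rho_n:=\widehat J_n-\widehat J_{n-1}$ and $\widetilde\rho_n:=\widetilde J_n-\widetilde J_{n-1}$. In [18] a constant is subtracted from each iterate, which affects neither spans nor greedy policies.

We have the standard estimates $\|Lv\|_{sp}\le\|v\|_{sp}$, $\|Tv\|_{sp}\le2K+\alpha\|v\|_{sp}$ and $\|Tv-Tw\|_{sp}\le\alpha\|v-w\|_{sp}$. They give

$$\|\widehat J_n\|_{sp}\le2K\min\Big\{n,\frac1{1-\alpha}\Big\},\qquad\|\widehat\rho_{n+1}\|_{sp}\le\alpha\|\widehat\rho_n\|_{sp},\tag{2}$$

and likewise for $\widetilde J_n$ and $\widetilde\rho_n$. If $\alpha<1$, both residuals converge uniformly to one constant $\rho_L$ [18, Thm. 5.2].

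Suppose that $A(x)=\mathbf A$ for all $x$, and let $g\in\mathbb F$. The *interpolated policy* $g^L$ draws $x'$ from $L(\cdot|x)$ when the state is $x$, and then applies the action $g(x')$. If $L$ interpolates on a grid, $g^L$ uses only the actions computed at the nodes.

## 4. RELATIVE ACCURACY AND CAPACITY

For $z\ge0$ put $b(z):=(1+z)\log(1+z)-z$ and $b^*(z):=e^z-1-z$.

**Definition 4.1.** For probability measures $P,P'$ on $\mathbf X$ and $\eta\ge0$, let

$$d_\eta(P',P):=\inf\big\{\|P'-(1+\eta\xi)P\|_{TV}:\ Pb^*(|\xi|)\le1,\ P\xi=0\big\},$$

where $\xi$ ranges over measurable functions.

Thus $d_\eta(P',P)\le d_0(P',P)=\|P'-P\|_{TV}$. Moreover, $d_\eta(P',P)=0$ if $P'$ has a density with respect to $P$ that differs from $1$ by at most $\eta$.

**Definition 4.2.** For $0<t<1$, let $m(t)\in\mathbb N\cup\{\infty\}$ be the supremum of the integers $k$ for which there are pairs $(x_j,a_j)\in\mathbb K$ and disjoint Borel sets $B_j$ with

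$$Q(B_j|x_j,a_j)\ge1-t,\qquad j=1,\dots,k.$$

For $\tau>0$ put $m_\tau(t):=\min\{m(t),\sqrt{\tau t}\}$. The *capacity integral* is

$$\Lambda(\tau):=\inf_{0<\theta\le1}\frac1{\sqrt\theta}\int_0^\theta m_\tau(t)\,\frac{dt}t.$$

The functions $m$ and $\Lambda$ are nondecreasing and depend only on $Q$.

**Lemma 4.3.**

(a) $0<\Lambda(\tau)\le2\sqrt\tau$.

(b) If $m(\theta)\le k$ and $\kappa:=k/\sqrt\theta$, then $\Lambda(\tau)\le4\kappa\log(1+\sqrt\tau/\kappa)$.

(c) If $1/\tau\le\theta<1$, then $\Lambda(\tau)\le\theta^{-1/2}\big[2+\int_{1/\tau}^\theta m(t)\,dt/t\big]$.

(d) $m(t)=1$ for $t<(1-\alpha)/2$, and $m(t)\ge2$ for $t>1-\alpha$.

(e) If $Q(\cdot|x,a)\le\nu$ on $\mathbb K$ for a finite measure $\nu$, then $m(t)\le\nu(\mathbf X)/(1-t)$.

By (d), the number $1-\alpha$ records only the point where $m$ leaves the value $1$. The capacity integral uses the whole function.

## 5. PERFORMANCE BOUNDS

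Fix $h\in\mathcal C(\mathbf X)$. We consider three cases. Each specifies an operator $S$, a policy $\pi$, a comparison class $\Pi_0$ and two accuracy constants. The first two are the cases of [18], where $\mathbb F_0$ is a given subset of $\mathbb F$.

**Case A.** Here $S=TL$, $\Pi_0=\mathbb F_0$, and $\pi\in\mathbb F_0$ is $Lh$-greedy. Put

$$\delta_C:=0,\qquad\delta_Q(\eta):=\sup_{x,\,f\in\mathbb F_0}d_\eta\big(Q_fL(\cdot|x),Q_f(\cdot|x)\big).$$

**Case B.** Here $S=LT$, $\Pi_0=\mathbb F_0$, and $\pi\in\mathbb F_0$ is $h$-greedy. Put

$$\delta_C:=\sup_{f\in\mathbb F_0}\|LC_f-C_f\|_\infty,\qquad\delta_Q(\eta):=\sup_{x,\,f\in\mathbb F_0}d_\eta\big(LQ_f(\cdot|x),Q_f(\cdot|x)\big).$$

**Case C.** Here $A(x)=\mathbf A$ for all $x$, $S=LT$, $\Pi_0=\Pi$, and $\pi=g^L$ for an $h$-greedy policy $g$. Choose Borel sets $U_x$ with $L(U_x|x)=1$, and put

$$\delta_C:=\sup|C(x',a)-C(x,a)|,\qquad\delta_Q(\eta):=\sup d_\eta\big(Q(\cdot|x',a),Q(\cdot|x,a)\big).$$

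Both suprema are over $x\in\mathbf X$, $x'\in U_x$ and $a\in\mathbf A$. These constants involve no policy, so they remain useful when greedy policies are discontinuous.

**Theorem 5.1.** Let $\eta\ge0$ and $\tau>0$, with $\|h\|_{sp}\le2K\tau$. Put

$$E:=\delta_C+K\tau\,\delta_Q(\eta)+400\,K\eta\,\Lambda(\tau).$$

In each of the three cases, for all $x\in\mathbf X$ and $\pi'\in\Pi_0$,

$$J(\pi,x)\le\sup(Sh-h)+E,\qquad J(\pi',x)\ge\inf(Sh-h)-E.\tag{3}$$

Taking $h=S^n0$ and using (2), we obtain the answer to $\mathbf P_1$.

**Corollary 5.2.** Suppose that $\alpha<1$. In Cases A and B suppose, as in [18], that $\mathbb F_0$ contains an optimal policy and the greedy policies of all stages. Let $\pi$ and $\rho_n$ be the policy and the residual of stage $n$, and put

$$E^*:=\delta_C+K\inf_{\eta\ge0}\Big[\frac{\delta_Q(\eta)}{1-\alpha}+400\,\eta\,\Lambda\Big(\frac1{1-\alpha}\Big)\Big].$$

Then

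$$0\le J(\pi,x)-\rho^*\le\alpha\|\rho_n\|_{sp}+2E^*,\qquad|\rho^*-\rho_L|\le E^*.$$

The choice $\eta=0$ already implies (1), as well as parts (a) and (c) of [18, Thm. 5.3].

We turn to $\mathbf P_2$, in the setting of Case C. Let $D(x,x')\in[0,\infty]$ be the infimum of the numbers $r\ge0$ such that

$$e^{-r}Q(\cdot|x,a)\le Q(\cdot|x',a)\le e^rQ(\cdot|x,a)\qquad\forall a\in\mathbf A.$$

The function $D$ is symmetric and satisfies the triangle inequality.

**Theorem 5.3.** In Case C, suppose that $\mathbf X$ is the union of $N$ sets of $D$-diameter at most $1$, and that $D(x,x')\le\eta$ whenever $x'\in U_x$. Put

$$E_0:=\delta_C+100\,KN\eta.$$

(a) For every $h\in\mathcal C(\mathbf X)$, the bounds (3) hold with $E=E_0$. In particular, the policy $\pi$ of stage $n$ satisfies

$$J(\pi,x)-\inf_{\pi'\in\Pi}J(\pi',x)\le\|\widetilde\rho_n\|_{sp}+2E_0.$$

(b) Let $g_k$ be $\widetilde J_k$-greedy, and let $\pi^{(n)}$ apply $g_{n-1}^L,\dots,g_0^L$ in this order. For all $n$, $x$ and $\pi'\in\Pi$,

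$$J_n(\pi^{(n)},x)-nE_0\le\widetilde J_n(x)\le J_n(\pi',x)+nE_0.$$

The number $N$ is measured at scale $1$, so it stays fixed as the averager is refined. For instance, let $\mathbf X=\{1,\dots,k\}\times[0,1]^d$ and

$$Q(dy|(j,u),a)\propto e^{V_j(u,a,y)}\nu_{j,a}(dy),$$

with $V_j$ bounded and $\ell$-Lipschitz in $u$ for the maximum norm, $\ell>0$. Multilinear interpolation with mesh $\Delta$ gives $N\le k\lceil2\ell\rceil^d$ and $\eta\le2\ell\Delta$. The probability measures $\nu_{j,a}$ do not enter the bound. Changes of $j$ may be arbitrarily rare, or impossible.

The next result concerns $\mathbf P_3$.

**Theorem 5.4.** There is an absolute constant $c>0$ such that the following holds for $0<\eta\le1$.

(a) Let $k\ge4$ be an integer, $0<\theta\le1/10$, $\tau\ge2$ and $\kappa:=k/\sqrt\theta$. For each of the three cases there are a finite model and an averager with $1/(1-\alpha)\le\tau$, $m(\theta)\le k$ and $\delta_C=\delta_Q(\eta)=0$, such that the policy of every stage $n\ge1$ satisfies

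$$J(\pi,x)-\rho^*\ge cK\min\{1,\ \eta\kappa\log(1+\sqrt\tau/\kappa)\}.$$

(b) For each $N\ge5$ there are a finite model with $\alpha<1$ and an averager satisfying the hypotheses of Theorem 5.3 with $\delta_C=0$, such that the policy of every stage $n\ge1$ loses at least $cK\min\{1,N\eta\}$.

The stopping error tends to zero in these models. By Lemma 4.3(b), Corollary 5.2 therefore has the exact worst-case order in the four parameters $\eta,k,\theta,\tau$. Theorem 5.3 has the exact order in $\eta$ and $N$. We do not claim that $\Lambda$ is optimal for every individual function $m(\cdot)$.

**Remark 5.5.** (a) In Theorem 5.3 the policy $g^L$ cannot be replaced by $g$. Take four states $s,s',+,-$, and let $L$ send $s'$ to $s$ and fix the others. State $\pm$ costs $\pm K$; it moves to $s'$ with probability $\epsilon/2$ and otherwise stays. At $s$ and $s'$, action 1 costs $K$ and leads to $s'$. Action 2 costs $0$ and leads to $\pm$, with probabilities $1/2$ from $s$ and $(1\pm\epsilon)/2$ from $s'$.

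The function $h(s)=h(s')=0$, $h(\pm)=\pm2K/\epsilon$ solves $LTh=h$. Its greedy policy uses action 1 at $s'$ and has average cost $K$. Always using action 2 costs at most $\epsilon K$. Yet $N=3$ and $\eta=O(\epsilon)$ as $\epsilon\to0$.

(b) Randomization can nevertheless be avoided. The proofs produce a concave function $\phi_-$ such that every $(\phi_-\circ h)$-greedy policy also satisfies the first bound in (3).

(c) The theorems control the approximation error, not the number of iterations. Since $h$ is arbitrary in (3), it may also be computed by policy iteration or linear programming.

## 6. AN EXAMPLE FROM SYSTEMS WITH SMALL NOISE

Let $\mathbf X=\mathbb R^d/\mathbb Z^d$ and $0<\sigma\le1/2$. Consider the system

$$x_{n+1}=F(x_n,a_n)+\sigma w_n\pmod 1,$$

where the $w_n$ are independent standard Gaussian vectors. The sets $A(x)$ are compact and $|C|\le K$. The maps $F$ and $C$ are measurable, and continuous in $a$. Then (S) holds and $\alpha<1$.

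Bounds proportional to $1/(1-\alpha)$ or to $\|h^*\|_{sp}$ can be exponentially large here. Suppose there is one action, and that $F=z_\pm$ and $C=\pm K$ on two disjoint balls of radius $1/8$ centred at $z_\pm$. Let $\gamma:=\Pr(\sigma|w_0|\ge1/8)$. For $n\le1/(4\gamma)$, the $n$-stage costs from $z_+$ and $z_-$ differ by at least $Kn$. By the optimality equation they differ by at most $2\|h^*\|_{sp}$. Hence, for some $c'>0$ and all small $\sigma$,

$$2K/(1-\alpha)\ge\|h^*\|_{sp}\ge Ke^{c'/\sigma^2}.$$

Below, $c_d$ denotes constants that depend only on $d$. Put

$$\lambda_1(\sigma):=\sigma^{-3},\qquad\lambda_2(\sigma):=\sigma^{-3}\log(1/\sigma),\qquad\lambda_d(\sigma):=\sigma^{-d-1}\quad(d\ge3).$$

**Proposition 6.1.**

(a) Let $L$ average over the cells of the cubic grid of mesh $\Delta$, where $1/\Delta\in\mathbb N$. Every $L\widehat J_n$-greedy policy $f$ satisfies

$$J(f,x)-\rho^*\le\|\widehat\rho_n\|_{sp}+c_dK\lambda_d(\sigma)\Delta.$$

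(b) Suppose that $A(x)=\mathbf A$ for all $x$, and that $F$ and $C/K$ are $\ell$-Lipschitz in $x$. Let $L$ be any averager such that $L(\cdot|x)$ is concentrated within distance $\Delta$ of $x$. Every $\widetilde J_n$-greedy policy $g$ satisfies

$$J(g^L,x)-\rho^*\le\|\widetilde\rho_n\|_{sp}+c_dK\lambda_d(\sigma)\ell\Delta.$$

(c) There is an absolute constant $c>0$ such that, for each $d$ and all small $\sigma$, there are a system and a mesh $\Delta\le c_d\sigma^{d+1}\log^{d/2}(1/\sigma)$ for which the policy in (a) loses at least $cK$ for all large $n$.

Part (a) concerns the unmodified algorithm of [18] and needs no regularity in $x$. By (c), its power of $\sigma$ is optimal for $d\ge2$. A logarithmic gap remains, and we make no optimality claim for $d=1$.

## 7. APPENDIX

**Proof of Lemma 4.3.** Part (a) follows from $\min\{1,\sqrt\tau\}\sqrt t\le m_\tau(t)\le\sqrt{\tau t}$.

For (b), put $y:=\sqrt\tau/\kappa$. If $y\le1$, use (a) and $y\le2\log(1+y)$. If $y>1$, then

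$$\int_0^\theta\min\{k,\sqrt{\tau t}\}\frac{dt}t=2k(1+\log y)\le4k\log(1+y).$$

Part (c) follows by splitting the integral at $1/\tau$.

For (d), two sets as in Definition 4.2 force $\alpha\ge1-2t$. Conversely, if $t>1-\alpha$, then $Q(B|x,a)-Q(B|x',a')>1-t$ for some set $B$ and some two pairs. The sets $B$ and $\mathbf X\setminus B$ show that $m(t)\ge2$.

Part (e) holds because $\nu(B_j)\ge1-t$ for each $j$. □

For a convex function $\Psi$ on $\mathbb R$ and a probability measure $P$ on $\mathbf X$, define the *Jensen gap*

$$G(P):=P\Psi(h)-\Psi(Ph)\ge0.$$

By Jensen's inequality, the gap of a mixture is at least the average of the gaps of its components.

**Lemma 7.1.** Let $\Psi$ be convex with Lipschitz constant $\Gamma$, let $\eta,\delta\ge0$, and put $\phi_\pm(y):=y\pm2\eta\Psi(y)$.

(a) If $2\eta\Gamma\le1$, then for every $P$ and every $y\in\mathbb R$,

$$Ph\le y+\eta G(P)\ \Longrightarrow\ P\phi_-(h)\le\phi_-(y),$$
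$$Ph\ge y-\eta G(P)\ \Longrightarrow\ P\phi_+(h)\ge\phi_+(y).$$

(b) Suppose that

$$C_\pi(x)+Q_\pi h(x)\le Sh(x)+\delta+\eta G(Q_\pi(\cdot|x)),\tag{4}$$
$$C(x,a)+Qh(x,a)\ge Sh(x)-\delta-\eta G(Q(\cdot|x,a))\tag{5}$$

for all $x$ and all actions $a$ used at $x$ by policies in $\Pi_0$. Then (3) holds with $E=\delta+4K\eta\Gamma$.

**Proof of Lemma 7.1.** (a) The functions $\phi_\pm$ are nondecreasing and 2-Lipschitz. Hence

$$P\phi_-(h)=\phi_-(Ph)-2\eta G(P)\le\phi_-(y+\eta G(P))-2\eta G(P)\le\phi_-(y).$$

The second implication is symmetric.

(b) Put $\lambda:=\sup(Sh-h)+\delta$. Since $Sh\ge\inf h-K$, we have $\lambda\ge-K$. If $\lambda>K$ or $2\eta\Gamma>1$, the first bound in (3) follows from $J\le K$.

Otherwise, by (4), part (a) applies with $P=Q_\pi(\cdot|x)$ and $y=h(x)+\lambda-C_\pi(x)$. Here $|y-h(x)|\le2K$. For $v:=\phi_-(h)$ we obtain

$$Q_\pi v(x)\le\phi_-(y)\le v(x)+\lambda-C_\pi(x)+4K\eta\Gamma.$$

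Remark 2.2 gives the first bound. Since $Tv\le C_\pi+Q_\pi v$, this also proves Remark 5.5(b).

For the second bound put $\lambda':=\inf(Sh-h)-\delta\le K$. The bound is trivial if $\lambda'<-K$ or $2\eta\Gamma>1$. Otherwise use (5) and part (a) with $y=h(x)+\lambda'-C(x,a)$. For $v:=\phi_+(h)$ this gives

$$C(x,a)+Qv(x,a)\ge v(x)+\lambda'-4K\eta\Gamma,$$

and Remark 2.2 applies again. □

The next lemma is the core of Theorem 5.1.

**Lemma 7.2.** Let $\|h\|_{sp}\le2K\tau$ and $\Lambda:=\Lambda(\tau)$. There is a convex function $\Psi$ with Lipschitz constant $96\Lambda$ such that

$$|P'h-Ph|\le\eta G(P)+5K\eta\Lambda+K\tau\,d_\eta(P',P)\tag{6}$$

for all $P\in\mathcal P:=\{Q(\cdot|x,a):(x,a)\in\mathbb K\}$, all probability measures $P'$, and all $\eta\ge0$.

**Proof of Lemma 7.2.** We use Young's inequality $yz\le b^*(y)+b(z)$ and the formula

$$b(z)=\int_0^z\frac{z-v}{1+v}\,dv=z^2\int_0^1\frac{1-v}{1+vz}\,dv.$$

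For $0\le\lambda\le1$, this formula gives $b(\lambda z)\ge\lambda^2b(z)$, and the power series gives $b^*(\lambda z)\le\lambda^2b^*(z)$. By convexity, $b(2w)\ge wb(2)\ge w$ for $w\ge1$.

Since $\Lambda>0$ and $3/2>\sqrt2$, we can fix $\theta\in(0,1/2]$ with

$$\int_0^{2\theta}m_\tau(t)\frac{dt}t\le\frac32\sqrt\theta\,\Lambda.$$

Put $\mu:=m_\tau(\theta)$ and $s:=K\mu/\theta$. As $m_\tau$ is nondecreasing,

$$\mu\log2+\int_0^\theta m_\tau(t)\frac{dt}t\le\frac32\sqrt\theta\,\Lambda.\tag{7}$$

*Step 1: a radius for each law.* For $P\in\mathcal P$ let $u_P:=Ph$. Let $R_P$ be the least $R\in\{s,2s,4s,\dots\}$ with $Pb(|h-u_P|/R)\le\theta$. Markov's inequality gives

$$P(|h-u_P|\ge2wR_P)\le\theta/w,\qquad w\ge1.\tag{8}$$

Let $\xi$ be as in Definition 4.1. Young's inequality, applied to $\sqrt\theta|\xi|$ and $|h-u_P|/R_P$, gives

$$|P(\xi h)|=|P(\xi(h-u_P))|\le\frac{R_P}{\sqrt\theta}(\theta+\theta)=2\sqrt\theta R_P.\tag{9}$$

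*Step 2: a finite selection.* Choose $P_1,P_2,\dots$ in $\mathcal P$ successively, writing $u_j,R_j$ for their means and radii. At step $j$, the candidates are the laws $P$ with $|u_P-u_i|\ge4R_P$ for all $i<j$. Let $P_j$ be a candidate of least radius.

The sets of candidates decrease, so $R_1\le R_2\le\cdots$. The points $u_j$ are $4s$-separated in $I:=[\inf h,\sup h]$, so the procedure stops. Define

$$r(y):=\min_j\,(4R_j+|y-u_j|).$$

Given $P\in\mathcal P$, let $i$ be the first index with $|u_P-u_i|<4R_P$. Then $P$ was a candidate at step $i$, so $R_i\le R_P$. Therefore

$$r(y)\le8R_P+|y-u_P|\qquad\forall y.\tag{10}$$

*Step 3: the integral of $1/r$.* Put $w_1:=K\tau/(2s)$. For $j\ge2$ put $l_j:=\min_{i<j}|u_j-u_i|$ and $w_j:=l_j/(4R_j)$. Then $1\le w_j\le w_1$ for $j\ge2$.

Let $r_j$ be the minimum of the first $j$ functions defining $r$. Since $I$ has length at most $2K\tau$, we have $\int_Idy/r_1\le2\log(1+w_1)$. For $j\ge2$ we have $r_{j-1}(y)\le4R_j+l_j+|y-u_j|$. Hence

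$$\int_I\Big(\frac1{r_j}-\frac1{r_{j-1}}\Big)dy\le\int_{\mathbb R}\Big(\frac1{4R_j+|v|}-\frac1{4R_j+l_j+|v|}\Big)dv=2\log(1+w_j).$$

With $\nu(w):=\#\{j:w_j\ge w\}$, summation gives

$$\int_I\frac{dy}{r(y)}\le2\int_0^\infty\frac{\nu(w)}{1+w}\,dw.\tag{11}$$

Let $1\le w\le w_1$ and $t:=\theta/w$. If $i<j$ are both counted by $\nu(w)$, then

$$|u_i-u_j|\ge4wR_j\ge2w(R_i+R_j).$$

So the corresponding sets $\{|h-u_j|<2wR_j\}$ are disjoint, and (8) gives $\nu(w)\le m(t)$. The same points are $4ws$-separated in $I$, so

$$\nu(w)\le1+w_1/w\le2w_1/w=\tau t/\mu.$$

If $m(t)>\sqrt{\tau t}$, then $\mu\ge m_\tau(t)=\sqrt{\tau t}$, and hence $\tau t/\mu\le\sqrt{\tau t}$. Since $\nu$ vanishes beyond $w_1$, we conclude that

$$\nu(w)\le m_\tau(\theta/w)\qquad\forall w\ge1.\tag{12}$$

We also claim that $\int_0^1\nu(w)(1+w)^{-1}dw\le\mu\log2$. If $w_1\ge1$, then $\nu(w)=\nu(1)\le\mu$ on $(0,1]$. If $w_1<1$, only one law was selected, and the integral equals $\log(1+w_1)$. This settles the case $\mu\ge1$. If $\mu<1$, then $\mu=\sqrt{\tau\theta}$ and $w_1=\mu/2\le\mu\log2$. The claim follows.

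Combining the claim with (7), (11) and (12), we get

$$\int_I\frac{dy}{r(y)}\le3\sqrt\theta\,\Lambda.$$

*Step 4: the function $\Psi$.* Let $\Psi''=64\,\theta^{-1/2}/r$ on $I$ and $\Psi''=0$ elsewhere. The total increase of $\Psi'$ is at most $192\Lambda$. After adding a linear function, $|\Psi'|\le96\Lambda$.

Suppose that $R_P>s$, so that $Pb(2|h-u_P|/R_P)>\theta$. Taylor's formula at $u_P$ and (10) give

$$G(P)\ge\frac{64}{\sqrt\theta}\cdot8R_P\cdot Pb\Big(\frac{|h-u_P|}{8R_P}\Big)\ge\frac{64}{\sqrt\theta}\cdot8R_P\cdot\frac\theta{256}=2\sqrt\theta R_P.$$

If instead $R_P=s$, then $2\sqrt\theta R_P=2K\mu/\sqrt\theta\le5K\Lambda$ by (7). In both cases (9) yields $|P(\xi h)|\le G(P)+5K\Lambda$.

Finally, $P'-(1+\eta\xi)P$ has total mass zero. Hence

$$|P'h-Ph|\le\eta|P(\xi h)|+K\tau\|P'-(1+\eta\xi)P\|_{TV}.$$

Taking the infimum over $\xi$ proves (6). □

**Proof of Theorem 5.1.** Take $\Psi$ from Lemma 7.2, and put $\delta:=\delta_C+K\tau\delta_Q(\eta)+5K\eta\Lambda$. Since $5+4\cdot96\le400$, by Lemma 7.1 it suffices to check (4) and (5).

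In Case A we have $C_f+Q_fLh\ge Sh$ for $f\in\mathbb F_0$, with equality for $f=\pi$. In Case B the same is true of $LC_f+LQ_fh$. Both inequalities then follow from (6) with $P=Q_f(\cdot|x)$, and $P'=Q_fL(\cdot|x)$ or $P'=LQ_f(\cdot|x)$ respectively.

In Case C, for $x'\in U_x$ and $a\in\mathbf A$, inequality (6) gives

$$C(x,a)+Qh(x,a)\ge Th(x')-\delta-\eta G(Q(\cdot|x,a)).\tag{13}$$

For $a=g(x')$ it also gives

$$C(x,a)+Qh(x,a)\le Th(x')+\delta+\eta G(Q(\cdot|x,a)).\tag{14}$$

Integrate both with respect to $L(dx'|x)$. The first becomes (5). The second gives (4), because $Q_\pi(\cdot|x)$ is the mixture of the laws $Q(\cdot|x,g(x'))$. □

**Proof of Theorem 5.3.** All the assertions are trivial if $E_0\ge2K$. So assume that $E_0<2K$, which gives $N\eta\le1/50$.

Let $Z_1,\dots,Z_N$ be the covering sets, taken nonempty, and put $Z_i^+:=Z_i\cup\bigcup_{x\in Z_i}U_x$. These sets have $D$-diameter at most $1.04<\log3$. Define

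$$t_i:=\sup_{z\in Z_i^+}\ \inf_{a\in\mathbf A}Qh(z,a),\qquad\Psi(y):=10\sum_{i=1}^N|y-t_i|.$$

Then $\Psi$ has Lipschitz constant $\Gamma=10N$, and $Th\le t_i+K$ on $Z_i^+$.

Fix $x\in Z_i$ and $a\in\mathbf A$. Write $P:=Q(\cdot|x,a)$ and $A_\pm:=P(h-t_i)^\pm$. For each $\epsilon>0$ there is $z\in Z_i^+$ with $Qh(z,a)\ge t_i-\epsilon$. The measures $P$ and $Q(\cdot|z,a)$ are within a factor $3$ of each other. Therefore

$$A_-\le3\,Q(h-t_i)^-(z,a)\le3\,Q(h-t_i)^+(z,a)+3\epsilon\le9A_++3\epsilon,$$

and so $A_-\le9A_+$.

The Jensen gap of the function $|y-t_i|$ under $P$ is $G_i:=2\min\{A_+,A_-\}$, and $10G_i\le G(P)$. If $Ph\le t_i$, then $A_++A_-\le10A_+=5G_i$. If $Ph>t_i$, then $A_++A_-=G_i+Ph-t_i$. In both cases,

$$P|h-t_i|\le5G_i+(Ph-t_i)^+.$$

Now let $x'\in U_x$, $P':=Q(\cdot|x',a)$ and $\eta':=e^\eta-1$. Then $|P'h-Ph|\le\eta'P|h-t_i|$. Suppose that $\min\{Ph,P'h\}\le t_i+2K$. It follows that

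$$|P'h-Ph|\le\eta'\big[5G_i+2K+|P'h-Ph|\big].$$

Since $\eta'/(1-\eta')\le2\eta$, we obtain

$$|P'h-Ph|\le\eta G(P)+4K\eta.\tag{15}$$

Put $\delta:=\delta_C+4K\eta$. If $a=g(x')$, then $P'h\le Th(x')+K\le t_i+2K$, and (15) gives (14). For an arbitrary action, (15) gives (13) when $Ph\le t_i+2K$. When $Ph>t_i+2K$, inequality (13) holds because $C(x,a)+Ph>t_i+K\ge Th(x')$.

As before, (4) and (5) follow by integration. Lemma 7.1(b) now proves (a).

For (b), let $\Psi_k$ and $\phi_{\pm,k}$ be built from $h=\widetilde J_k$. The operator $LT$ is nonexpansive, so $\|\widetilde J_{k+1}-\widetilde J_k\|_\infty\le K$. Each $t_i$ therefore changes by at most $K$ in one stage, and $|\Psi_{k+1}-\Psi_k|\le\Gamma K$.

Put $v_k:=\phi_{-,k}(\widetilde J_k)$ and $\pi_k:=g_k^L$. By (4), Lemma 7.1(a) applies with $y=\widetilde J_{k+1}(x)+\delta-C_{\pi_k}(x)$. Since $|\delta-C_{\pi_k}|\le3K$, it gives

$$C_{\pi_k}+Q_{\pi_k}v_k\le v_{k+1}+\delta+2\eta\Gamma(3K+K)\le v_{k+1}+E_0.$$

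Now $v_0=0$, and $v_n\le\widetilde J_n$ because $\Psi_n\ge0$. Induction gives $J_n(\pi^{(n)},\cdot)\le\widetilde J_n+nE_0$.

In the same way, (5) shows that $v'_k:=\phi_{+,k}(\widetilde J_k)$ satisfies $C+Qv'_k\ge v'_{k+1}-E_0$ on $\mathbb K$. Since $v'_0=0$ and $v'_n\ge\widetilde J_n$, the other inequality follows. □

**Proof of Theorem 5.4.** *The model.* Fix integers $p,\ell\ge1$ and $\gamma\in(0,1/2]$, and put $\beta:=1/\tau$. A state consists of a *position* and a *coin* $\chi=\pm1$. The positions are $o$, $s$, $(\pm p,0)$, and the integer pairs $(i,j)$ with $|i|<p$ and $|j|<\ell$.

At every step a new coin with mean $\epsilon_1$ is drawn independently. With probability $\beta$ the next position is $o$; we call this a restart. Otherwise the position moves as follows.

- From $o$, the action *go* leads to $(0,0)$ and the action *stay* leads to $s$. Elsewhere the two actions coincide.
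- The positions $s$ and $(\pm p,0)$ do not move.
- From any other $(i,j)$, the position is reset to $(i,0)$ with probability $\gamma$. It moves to $(i,j\pm1)$ with probability $(1-\gamma)(1\pm\epsilon_2\chi)/2$, where $\chi$ is the current coin. Here $(i,\pm\ell)$ means $(i\pm1,0)$.

The cost is $\pm K$ at $(\pm p,0)$, a number $c_s\in(0,K]$ at $s$, and $0$ elsewhere. The averager replaces the coin by a fair one. Let $\mathbb F_0$ consist of the policies whose action at $o$ does not depend on the coin. It contains an optimal policy, since the coin has no effect at $o$.

Take $(\epsilon_1,\epsilon_2)=(\eta/4,1/2)$ in Case A, and $(\epsilon_1,\epsilon_2)=(1/2,\eta/4)$ in Cases B and C. The relevant densities then differ from $1$ by at most $\eta$, so $\delta_C=\delta_Q(\eta)=0$. Restarts give $\alpha\le1-\beta$.

Every transition law gives mass at least $\gamma/4$ to one of the $2p+2$ states with coin $+1$ and position $s$ or $(i,0)$. Hence

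$$m(t)\le2p+2\qquad\text{for }t<\gamma/4.\tag{16}$$

*The computed policy.* We have $L\widehat J_n=\widetilde J_n$. This function is the value iterate of the model for positions in which the steps $j\to j\pm1$ are fair. By symmetry, the expected cost from $(0,0)$ before the first restart is zero in that model. From $s$ it is positive. Thus every stage $n\ge1$ selects *go*.

*Its loss.* In the true model the steps have mean $\epsilon:=\epsilon_1\epsilon_2=\eta/8$. Write $\epsilon=\tanh\omega$. Let $\mathcal T$ be the time to reach $(\pm p,0)$ from $(0,0)$ when restarts are suppressed, and put

$$W_\pm:=E\big[(1-\beta)^{\mathcal T};\ \text{the end point is }(\pm p,0)\big].$$

Restarts are renewals. So the average costs of *go* and *stay* are $(1-\beta)K(W_+-W_-)$ and $(1-\beta)c_s$.

Encode a path as a word in the letters reset, $+$ and $-$. Cut the word after each reset and after each change of $i$. A block that ends with a change of $i$ has sum $\pm\ell$. Reversing the signs in all such blocks is an involution that preserves length and exchanges the two end points. For a path ending at $(p,0)$, it divides the probability by $e^{2\omega p\ell}$. Hence $W_+=e^{2\omega p\ell}W_-$.

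By Jensen's inequality and $\beta\le1/2$, we have $W_++W_-\ge4^{-\beta E\mathcal T}$. Choose $c_s:=K(W_+-W_-)/2$. The loss of *go* is then at least

$$\tfrac14K(W_+-W_-)\ge\tfrac18K\,4^{-\beta E\mathcal T}\min\{1,\epsilon p\ell\}.\tag{17}$$

*The mean of $\mathcal T$.* Let $\zeta$ be the exit time from $(-\ell,\ell)$ of a simple random walk that starts at $0$ and has mean step $\tanh\omega$. The gambler's ruin formulas give

$$E\zeta=\frac{\ell\tanh(\ell\omega)}{\tanh\omega}\le\ell^2,\qquad z:=E(1-\gamma)^\zeta=\frac{\cosh(\ell\omega)}{\cosh(\ell\lambda)},$$

where $\lambda>0$ solves $\cosh\lambda=\cosh\omega/(1-\gamma)$.

Put $y:=\ell\sqrt\gamma$. Since $1/(1-\gamma)\le\cosh(2\sqrt\gamma)$, we have $\lambda\le\omega+2\sqrt\gamma$, and so $z\ge e^{-2y}$. Jensen's inequality gives $z\ge(1-\gamma)^{\ell^2}\ge e^{-2y^2}$. Using the first bound for $y\ge1$ and the second for $y\le1$, we get $1/z-1\le7(e^y-1)^2$.

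A block has mean length $(1-z)/\gamma$ and changes $i$ with probability $z$. The successive values of $i$ form a simple random walk, which needs at most $p^2$ steps on average to reach $\pm p$. Wald's identity gives

$$E\mathcal T\le p^2\,\frac{1/z-1}\gamma\le\frac{7p^2}\gamma\big(e^{\ell\sqrt\gamma}-1\big)^2.\tag{18}$$

For $\ell=1$ we have $z=1-\gamma$, and the first inequality gives $E\mathcal T\le2p^2$.

*The parameters.* For (a), take $\gamma:=5\theta$ and

$$p:=\min\{\lfloor k/2\rfloor-1,\lfloor\sqrt\tau\rfloor\},\qquad\ell:=\max\big\{1,\lfloor\gamma^{-1/2}\log(1+\sqrt{\gamma\tau}/p)\rfloor\big\}.$$

Then $m(\theta)\le k$ by (16), and $E\mathcal T\le7\tau$ by (18).

If $p=\lfloor\sqrt\tau\rfloor$, then $p\ell\ge\sqrt\tau/2$. Otherwise $\kappa':=p/\sqrt\gamma$ lies in $[\kappa/(5\sqrt5),\kappa]$, and $p\ell\ge\frac12\kappa'\log(1+\sqrt\tau/\kappa')$. In both cases $p\ell\ge\frac1{23}\kappa\log(1+\sqrt\tau/\kappa)$, and (17) proves (a).

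For (b), use Case C with $p:=\lfloor(N-3)/2\rfloor\ge N/6$, $\ell:=1$, $\gamma:=1/2$ and $\tau:=2p^2$. There are $2p+3\le N$ positions, and two states with the same position are at $D$-distance at most $\eta$. Since $E\mathcal T\le\tau$, (17) proves (b). □

**Remark 7.3.** Theorem 5.3 cannot be obtained by perturbing the chain of each policy separately. In the model just built for Case C, let an action name a position. Give $(x,a)$ the cost and the law, under *go*, of the state that has position $a$ and the coin of $x$. The new model has $N=1$ and $\delta_C=0$. The policy that names the current position reproduces *go*. However small $\eta$ is, its true and perturbed average costs differ by at least $cK$ when $\tau$ is large.

**Proof of Proposition 6.1.** Let $q(y)=\prod_iq_1(y_i)$ be the density of $\sigma w_0$ modulo $1$. Let $\|y\|$ be the distance from $y$ to $0$ on the torus, and let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density.

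*The capacity integral.* We have

$$q(y)\ge(2\pi\sigma^2)^{-d/2}e^{-\|y\|^2/(2\sigma^2)}.\tag{19}$$

Hence $1-\alpha\ge\min q\ge e^{-d/\sigma^2}$.

Let $t\le1/e$ and $r:=\min\{\sqrt{\log(1/t)},1/(2\sigma)\}\ge1$. Let $U$ be the ball of radius $r\sigma$ around $F(x,a)$. If $Q(B|x,a)\ge1-t$, then by (19) the volume of $U\setminus B$ is at most $\sqrt t\,(2\pi\sigma^2)^{d/2}$. This is at most half the volume of $U$ when $t\le\theta_d$, for a constant $\theta_d\le1/e$. So $B$ has at least half the volume of $U$, and

$$m(t)\le c_d\big[1+(\sigma^2\log(1/t))^{-d/2}\big],\qquad t\le\theta_d.$$

Apply Lemma 4.3(c) with $\tau:=\max\{e^{d/\sigma^2},1/\theta_d\}$, and substitute $v=\log(1/t)$. This gives

$$\Lambda\Big(\frac1{1-\alpha}\Big)\le\Lambda(\tau)\le c_d\Big[1+\int_1^{\log\tau}\big(1+\sigma^{-d}v^{-d/2}\big)dv\Big]\le c_d\,\sigma\lambda_d(\sigma).\tag{20}$$

*The relative accuracy.* The density $q_1$ is even and decreases on $[0,1/2]$. This follows from Jacobi's triple product

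$$q_1(y)=\prod_{k\ge1}(1-u^{2k})\big(1+2u^{2k-1}\cos2\pi y+u^{4k-2}\big),\qquad u:=e^{-2\pi^2\sigma^2}.$$

On the other hand,

$$q_1(y)/\varphi_\sigma(y)=1+2\sum_{k\ge1}e^{-k^2/(2\sigma^2)}\cosh(ky/\sigma^2)$$

increases on $[0,1/2]$. Thus $-y/\sigma^2\le(\log q_1)'(y)\le0$ there. It follows that $|\nabla\log q(y)|\le\|y\|/\sigma^2\le\sqrt d/(2\sigma^2)$.

For $|v|\le\sigma^2/\sqrt d$, a shift by $v$ changes $\log q$ by at most $1/2$, and we obtain

$$\Big|\frac{q(y+v)}{q(y)}-1\Big|\le\frac{2|v|}\sigma\Big(1+\frac{\|y\|}\sigma\Big).\tag{21}$$

Under $q$, the variable $\|y\|/\sigma$ is stochastically smaller than $|w_0|$. Also $Eb^*((1+|w_0|)/c_d)\le1$ for large $c_d$.

Part (a) is trivial if $\Delta>\sigma^2/d$, because the loss never exceeds $2K$. Otherwise, the density of $QL(\cdot|x,a)$ at any point is an average of values of the density of $Q(\cdot|x,a)$ within distance $\sqrt d\Delta$. By (21), $\delta_Q(\eta)=0$ for $\eta=c_d\Delta/\sigma$, in Case A with $\mathbb F_0=\mathbb F$. Corollary 5.2 and (20) prove (a).

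Part (b) follows in the same way from Case C. There the shifts have length at most $\ell\Delta$, and $\delta_C\le K\ell\Delta$.

*The lower bound.* Let $\sigma\to0$ with $d$ fixed. Put

$$r_0:=\sigma\sqrt{6d\log(1/\sigma)},\qquad p:=\lfloor(8r_0)^{-d}\rfloor,\qquad\Delta:=1/\lceil p/\sigma\rceil.$$

This mesh has the size stated in (c). Choose a multiple $r\in[r_0,2r_0]$ of $\Delta$. Choose disjoint cubes $V_0,\dots,V_p$ of side $2r$, centred at grid vertices $z_0,\dots,z_p$.

We give each state a label $i(x)\in\{1,\dots,p\}$. For $i\ge1$, bisect every cell of $V_i$ by a hyperplane orthogonal to the first axis. The half nearer to $z_i$ gets label $\min\{i+1,p\}$, and the other half gets label $\max\{i-1,1\}$. All remaining states get label $1$.

The action *go* has $F=z_{i(x)}$ and cost $K(i(x)/p-1/2-c_1)$, with $c_1$ fixed below. The action *stay* is admissible only at label $1$. It has $F=z_0$ and cost $0$. We compare the policy that always goes with the policy that stays whenever it can.

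Under either policy, and under either of the laws $Q$ and $QL$, the labels form a Markov chain. The event $\{\sigma|w_n|_\infty<r\}$ has probability at least $1-2d\sigma^{3d}$. Conditionally on it, the label moves like a walk on $\{1,\dots,p\}$ with upward probability $(1+\epsilon)/2$ and holding at the ends. For the second policy, label $1$ is absorbing in this walk.

Under $QL$ we have $\epsilon=0$. Under $Q$, integration by parts gives

$$\epsilon=\frac{2\int_0^r|\varphi_\sigma'(y)|\operatorname{dist}(y,\Delta\mathbb Z)\,dy}{\int_{-r}^r\varphi_\sigma(y)\,dy}\sim\frac\Delta2\varphi_\sigma(0)\sim\frac1{2\sqrt{2\pi}\,p}.$$

Here we used that $\Delta/\sigma\to0$, that $r/\sigma\to\infty$, and that $\operatorname{dist}(\cdot,\Delta\mathbb Z)$ has mean $\Delta/4$.

As $\epsilon p$ is bounded, each of these walks reaches label $1$ in expected time $O(p^2)$. Its Poisson equation therefore has a solution of span $O(Kp^2)$. By Remark 2.2, its average cost differs from that of the actual label chain by $O(Kp^2\sigma^{3d})=o(K)$.

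The walk without absorption has invariant weights proportional to $((1+\epsilon)/(1-\epsilon))^i$. So the mean of $i/p$ tends to $1/2$ under $QL$. Under $Q$ it tends to $1/2+2c_1$ for an absolute constant $c_1\in(0,1/4)$, and this defines $c_1$. The average cost of the first policy thus tends to $-c_1K$ under $QL$ and to $c_1K$ under $Q$. That of the second policy tends to $0$ under both laws.

Fix a small $\sigma$. The quantity $C(x,a)+QL\widehat J_n(x,a)$ depends on $x$ only through its label. So if *stay* is greedy at some state, the second policy is $L\widehat J_n$-greedy. By Remark 2.2, its average cost under $QL$ then exceeds that of the first policy by at most $\|\widehat\rho_{n+1}\|_{sp}$. By (2), this is impossible for large $n$. Hence for large $n$ the greedy policy always goes, and its loss is at least $c_1K/2$. □
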